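\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rt}{\mathcal{R}_T}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\diag}{diag}

\title{Why Muon Wins, by Randomized Rounding:\\
A Short Proof of the Separation from SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Yu, Zou, and Zhang determined the worst-case complexities of Muon, SGD,
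and SGD with momentum (SGDM) on $m\times n$ matrices under operator-norm
smoothness, nuclear-norm stationarity, and a matrix bound on the noise
covariance. Muon is faster by a factor between $\Theta(m)$ and $\Theta(m^2)$.
We give a short, self-contained proof of this theorem. For Muon, the lower
bound comes from two functions on the plane, an arctangent and a quadratic.
For SGD and SGDM, one objective replaces six constructions and covers every
step size, every momentum parameter, and both terms of the complexity. The hard
oracles round the state of the algorithm at random, and their analysis needs
only Markov's inequality and a union bound. The proof also extends the Muon
bound to $m=2$ and to rank-one noise, and makes the SGDM bound sharp at every
horizon.
\end{abstract}

\section{Introduction}

Muon~\citep{jordan} trains a weight matrix by stepping along the matrix sign of
its momentum. Euclidean complexity theory cannot explain its advantage over SGD,
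because SGD is already optimal in that theory~\citep{ghadimilan,arjevani}.
\citet{source} proved that an advantage appears when smoothness, stationarity,
and noise are all measured in a matrix geometry.

Most of their proof is devoted to lower bounds. These must hold for every step
size $\eta$ and momentum parameter $\beta$, and they are obtained by dividing
the $(\eta,\beta)$ plane into regions with separate hard instances. We show that
most of this division, and the most delicate estimates, can be avoided.

\subsection{Main Contributions}

Let $L_*$ be the smoothness constant, $\Delta$ the initial gap, and $\Sigma^2$
the bound on the noise covariance (Section~\ref{sec:prelim}). The following
statement contains the three tight complexity theorems of
\citet[Sections 4.4, 5.1, and 5.2]{source}.

\begin{theorem}[Tight complexities]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let
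$2\le m\le n$, $L_*,\Delta>0$, $\Sigma\succeq0$, and
$0<\epsilon\le c\min\{\sqrt{L_*\Delta},\,L_*\Delta/\norm{\Sigma}_*\}$.
The worst-case complexities of reaching accuracy $\epsilon$ are
\[
\begin{array}{cc}
\textbf{Muon}&\textbf{SGD / SGDM}\\[3pt]
\boxed{\Theta\left(\frac{L_*\Delta}{\epsilon^2}
 +\frac{\norm{\Sigma}_*^2L_*\Delta}{\epsilon^4}\right)}
&
\boxed{\Theta\left(\frac{mL_*\Delta}{\epsilon^2}
 +\frac{m^2\norm{\Sigma}_F^2L_*\Delta}{\epsilon^4}\right)}
\end{array}
\]
with absolute implied constants.
\end{theorem}

Our contribution is the proof, which rests on three ideas.
\begin{enumerate}
\item \textbf{Muon either stalls or orbits.} Rounding the momentum to one of two
values can freeze the iterate on most steps, or keep it on a circle forever. The
first works when $\eta/\sqrt{1-\beta}$ is small and the second when it is large.
The two ranges meet exactly at the optimal rate.
\item \textbf{Rounding erases accumulated error.} For SGDM we make the objective
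periodic in the noisy entries and round each pulse to an integer. Errors left by
earlier pulses then disappear, and no confining potential is needed.
\item \textbf{The oracle steers.} It sends a pulse only when a slow coordinate
has to be turned around. The time spent on pulses therefore never adds up to a
displacement, and one instance serves all $(\eta,\beta)$.
\end{enumerate}

\subsection{Comparison with the Original Proof}

The proof of \citet{source} is the only earlier one that we know.
\begin{center}\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.30\textwidth}}
\toprule
&\textbf{\citet{source}}&\textbf{This work}\\
\midrule
Muon lower bound&Four instances, including a Markov chain with a harmonic exit
estimate and a rotating gradient in $\R^3$&An arctangent and a quadratic on
$\R^2$, in three short cases\\[2pt]
\quad Range&$m\ge3$ and $\operatorname{rank}\Sigma\ne1$&$m\ge2$, every $\Sigma$\\
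\midrule
SGD and SGDM lower bounds&Six constructions and ten lemmas&One construction and
three lemmas\\[2pt]
\quad Range&SGDM rate stated for
$T\ge\max\{m,\,m^4\norm{\Sigma}_F^2/(L_*\Delta)\}$, with a weaker bound for all
$T$&Sharp for every $T$\\
\bottomrule
\end{tabular}
\end{center}
We use none of their lemmas, but we keep several of their ideas.
\begin{itemize}
\item For SGDM, the diagonal average, the product of smoothed signs on a noisy
column, the sparse pulses, the use of a shadow iterate, and the driver and guard
coordinates all come from their paper.
\item They also use the lattice argument for large Muon steps and the device of
prescribing the momentum and solving for the sample. Our orbit adapts their
circular oracle, which they apply to SGD and SGDM. Its use against Muon is what
removes the rotating-gradient instance.
\item Stalling by samples that are either zero or large is due to \citet{conf}
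for $\beta=0$, as is the weighting of coordinates by their noise levels.
\end{itemize}
Their route passes through a lower bound for vector SignSGD. Ours does not, and
we do not reprove that intermediate result.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} give the background and the
model. Sections~\ref{sec:muon} and~\ref{sec:sgd} state the upper and lower bounds
and deduce Theorem~\ref{thm:main}. The appendices prove these bounds in full.

\section{Related Work}\label{sec:related}

\paragraph{Upper bounds.}
The upper bounds are standard, and we prove them for completeness. The Muon
argument follows the analysis of normalized momentum by \citet{cutkosky}. See
\citet{shen} for Muon under scalar variance and \citet{yu} for rates governed by
the nuclear norm of a noise matrix. The SGDM argument combines
\citet{ghadimilan} with the auxiliary sequence used by \citet{heavyball} and
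\citet{yang}.

\paragraph{Lower complexity bounds.}
In Euclidean geometry, \citet{drori} used adversarial noise to prove lower
bounds for SGD, and \citet{arjevani} treated all first-order methods.
\citet{hubler} and \citet{zhanglin} study nuclear-norm stationarity under a
scalar moment bound on the nuclear norm of the noise, which is a different
oracle class. Under the present noise model, \citet{conf} treat Muon without
momentum.

\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{source}. The operator, nuclear, and Frobenius
norms are $\norm{\cdot}_\op$, $\norm{\cdot}_*$, and $\norm{\cdot}_F$, and
$|\cdot|$ is the Euclidean norm. The matrix sign $\msign$ replaces each nonzero
singular value by $1$, so $\msign(0)=0$. We read $1/0$ as $\infty$. The letter
$c$ denotes positive absolute constants.

\subsection{Matrix Optimization Geometry}

An \emph{instance} is a differentiable $F:\R^{m\times n}\to\R$ with an oracle
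that returns $G_t$ at the iterate $W_t$. The oracle may depend on the history
$\mathcal F_{t-1}$.

\begin{assumption}[Initial gap]\label{ass:gap}
$F(W_1)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Matrix noise]\label{ass:noise}
The noise $N_t=G_t-\nabla F(W_t)$ satisfies $\E[N_t\mid\mathcal F_{t-1}]=0$ and
$\E[N_tN_t^\top\mid\mathcal F_{t-1}]\preceq\Sigma^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{ass:smooth}
$\norm{\nabla F(W)-\nabla F(W')}_*\le L_*\norm{W-W'}_\op$ for all $W,W'$.
\end{assumption}

\subsection{Algorithms and Evaluation Criterion}

Fix $\eta>0$ and $\beta\in[0,1)$, and put $\alpha=1-\beta$. With $M_0=G_1$ and
$M_t=\beta M_{t-1}+\alpha G_t$, the updates are
\[
W_{t+1}=W_t-\eta\msign(M_t)\quad\text{(Muon)},\qquad
W_{t+1}=W_t-\eta M_t\quad\text{(SGDM)}.
\]
SGD is SGDM with $\beta=0$. The risk is
$\Rt=\E\min_{t\le T}\norm{\nabla F(W_t)}_*$. The \emph{complexity} is the least
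$T$ for which some choice of hyperparameters gives $\Rt\le\epsilon$ on every
instance. A hard instance may thus depend on $(\eta,\beta,T)$. Our oracles
return the exact gradient whenever nothing else is specified.

\subsection{Normalization}\label{sec:normal}

Write $\Sigma=U\diag(\sigma_i)U^\top$ with $U$ orthogonal. The substitution
\[
F(W)=\Delta\,\bar F\big(\sqrt{L_*/\Delta}\;U^\top(W-W_1)\big),\qquad
G_t=\sqrt{L_*\Delta}\;U\bar G_t
\]
preserves both algorithms up to a rescaling of $\eta$, and divides $\epsilon$
and the $\sigma_i$ by $\sqrt{L_*\Delta}$. So we assume from now on that
\[
L_*=\Delta=1,\qquad W_1=0,\qquad\Sigma=\diag(\sigma_1,\dots,\sigma_m),\quad
\sigma_1\ge\dots\ge\sigma_m\ge0,
\]
and write $S=\norm{\Sigma}_*$ and $V=\norm{\Sigma}_F^2$. In a lower bound for all
$\eta$, it suffices to bound the gap and the smoothness by an absolute constant
$C\ge1$. Dividing the objective and the samples by $C$ then gives a normalized
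instance, divides the risk by $C$, and at most rescales $\eta$.

\section{Tight Upper and Lower Bounds for Muon}\label{sec:muon}

The results of this section are proved in Appendix~\ref{app:muon}.

\subsection{Upper Bound for Muon}

\begin{theorem}[Muon upper bound]\label{thm:muon-up}
Let $\alpha=\min\{1,1/(S\sqrt T)\}$ and $\eta=\sqrt{\alpha/T}$. Then Muon
satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla F(W_t)}_*\le5q+2Sq^2,\qquad
q:=\max\{T^{-1/2},(S^2/T)^{1/4}\}.
\]
\end{theorem}

\subsection{Lower Bound for Normalized Momentum}

On a $1\times2$ matrix, Muon is the planar method
\begin{equation}\label{eq:plane}
\m_1=\g_1,\qquad\m_t=\beta\m_{t-1}+\alpha\g_t,\qquad
\x_{t+1}=\x_t-\eta\,\m_t/|\m_t|,
\end{equation}
which stays in place when $\m_t=0$.

\begin{theorem}[Planar lower bound]\label{thm:plane}
Let $\sigma\ge0$, $0<u\le1$, and $T\le\max\{1/u^2,\sigma^2/u^4\}$. For every
$(\eta,\beta)$ there are a function $f:\R^2\to\R$ with $1$-Lipschitz gradient, a
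point $\x_1$ with $f(\x_1)-\inf f\le2$, and a conditionally unbiased oracle with
$\E[|\g_t-\nabla f(\x_t)|^2\mid\mathcal F_{t-1}]\le\sigma^2$, such that
\eqref{eq:plane} satisfies $\E\min_{t\le T}|\nabla f(\x_t)|\ge u/130$.
\end{theorem}

\begin{proof}[Proof sketch]
The noise budget pays for rounding the momentum between two values at distance
$b=\sigma\sqrt\alpha$. On a slope $u$, rounding to $\{0,b\}$ slows the iterate by
the factor $u/b$. It then remains on a slope of length $1/u$ if
$\eta\lesssim\sigma\sqrt\alpha/(Tu^2)$. An orbit of radius $u$ in a quadratic
bowl needs momentum of size $\alpha u^2/\eta$, which is affordable if
$\eta\gtrsim\sqrt\alpha\,u^2/\sigma$. These conditions cover every $\eta$ when
$T\le\sigma^2/u^4$.
\end{proof}

\subsection{Lower Bound for Muon}

Weighted copies of the planar problem in orthogonal rows give the matrix bound.

\begin{theorem}[Muon lower bound]\label{thm:muon-low}
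Let $2\le m\le n$, $0<u\le1$, and $T\le\max\{1/u^2,S^2/(9u^4)\}$. For every
$(\eta,\beta)$ there is an instance on which Muon has $\Rt\ge cu$.
\end{theorem}

\section{Complexity Separation Between Muon and SGD}\label{sec:sgd}

We treat SGD and SGDM together. The next two theorems are proved in
Appendix~\ref{app:sgd}.

\subsection{Upper and Lower Bounds for SGD and SGDM}

\begin{theorem}[SGD and SGDM upper bound]\label{thm:sgd-up}
Let $0\le\beta\le1/2$ and $\eta=\min\{1/16,(VT)^{-1/2}\}$. Then SGDM satisfies
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla F(W_t)}_*\le8\sqrt{m/T}+5\,(m^2V/T)^{1/4}.
\]
\end{theorem}

\begin{theorem}[SGD and SGDM lower bound]\label{thm:sgd-low}
Let $2\le m\le n$, $0<u\le1/4$, and $T\le\max\{m/(2u^2),\,m^2V/(8u^4)\}$. For
every $\eta>0$ and $\beta\in[0,1)$ there is an instance on which SGDM has
$\Rt\ge cu$.
\end{theorem}

Taking the largest admissible $u$ gives
$\Rt\ge c\min\{1,\sqrt{m/T}+(m^2V/T)^{1/4}\}$ for every $T\ge1$.

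\begin{proof}[Proof sketch]
Put $\gamma=\min\{\eta,\alpha\}$. A gradient of nuclear norm about $u$ is spread
over the diagonal, so the diagonal average needs $K\asymp m/(\gamma u^2)$ steps
to leave its slope. The sign of the slope is the parity of a lattice point
stored in the first column. The noise budget allows this parity to flip with
probability about $\min\{1,\gamma^2V\}$ per step. Every $2K$ steps the oracle
checks whether the average is moving outward, and if so tries to flip the parity.
Each of the at most $T/K$ checks fails with probability $O(1/(\gamma^2VK))$, for a
total of $O(Tu^4/(m^2V))$. When $\eta>\alpha$ this needs a landscape of height
about $\eta/\alpha$, and the initial momentum carries the iterate up to that
height.
\end{proof}

\subsection{Theoretical Separation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After normalization, $\epsilon\le c\min\{1,1/S\}$, and we may take $c\le1$. For
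$T=\lceil(7/\epsilon)^2+S^2(7/\epsilon)^4\rceil$ we have $q\le\epsilon/7$ and
$Sq\le1$, so Theorem~\ref{thm:muon-up} gives $\Rt\le7q\le\epsilon$ for Muon. For
$T=\lceil m(16/\epsilon)^2+m^2V(10/\epsilon)^4\rceil$,
Theorem~\ref{thm:sgd-up} gives $\Rt\le\epsilon$ for SGD and SGDM.

Conversely, let $c_0$ be a constant valid in Theorems~\ref{thm:muon-low}
and~\ref{thm:sgd-low}, and take $u=2\epsilon/c_0$. This is at most $1/4$ if
$c\le c_0/8$. Every horizon allowed in those theorems has worst-case risk at
least $2\epsilon$ for all hyperparameters. The complexities therefore exceed
$\max\{1/u^2,S^2/(9u^4)\}$ and $\max\{m/(2u^2),m^2V/(8u^4)\}$, respectively.
Undoing the normalization completes the proof.
\end{proof}

The deterministic terms in Theorem~\ref{thm:main} differ by the factor $m$. For
$\Sigma\ne0$, the stochastic terms differ by the factor
$m^2\norm{\Sigma}_F^2/\norm{\Sigma}_*^2\in[m,m^2]$.

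\section{Conclusion}

The separation between Muon and SGD follows from three roundings: of the
momentum to two points on a line, of the momentum to two chords of a circle, and
of the shadow iterate to a lattice. The argument uses the model of
\citet{source} as stated, including history-dependent oracles, the convention
$\msign(0)=0$, and the initialization $M_1=G_1$.

\appendix

\section{Analysis for Muon}\label{app:muon}

\subsection{Upper Bound for Muon}

\begin{proof}[Proof of Theorem~\ref{thm:muon-up}]
Write $\nabla_t=\nabla F(W_t)$ and $E_t=M_t-\nabla_t$. Since
$\inner{M_t}{\msign M_t}=\norm{M_t}_*$ and $\norm{\msign M_t}_\op\le1$, we have
$\inner{\nabla_t}{\msign M_t}\ge\norm{\nabla_t}_*-2\norm{E_t}_*$. Smoothness gives
\[
F(W_{t+1})\le F(W_t)-\eta\norm{\nabla_t}_*+2\eta\norm{E_t}_*+\eta^2/2 .
\]
Unrolling the momentum,
\[
E_t=\Big(\beta^{t-1}N_1+\alpha\sum_{j=2}^t\beta^{t-j}N_j\Big)
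+\sum_{j=2}^t\beta^{t-j+1}(\nabla_{j-1}-\nabla_j).
\]
The last sum has nuclear norm at most $\eta\beta/\alpha$. By orthogonality of
martingale differences, row $i$ of the bracket has second moment at most
$\sigma_i^2(\beta^{2(t-1)}+\alpha)$. The nuclear norm is at most the sum of the
row norms, so
$\E\norm{E_t}_*\le S(\beta^{t-1}+\sqrt\alpha)+\eta\beta/\alpha$. Summing over $t$,
\[
\frac1T\sum_{t=1}^T\E\norm{\nabla_t}_*
\le\frac1{\eta T}+\frac{2\eta}\alpha+2S\sqrt\alpha+\frac{2S}{\alpha T}.
\]
Finally, $1/(\eta T)=\eta/\alpha=(\alpha T)^{-1/2}=q$ and $S\sqrt\alpha\le q$.
\end{proof}

\subsection{Lower Bound for Normalized Momentum}

\paragraph{Rounding the momentum.}
At a step $t\ge2$, suppose that $\bar\m_t=\beta\m_{t-1}+\alpha\nabla f(\x_t)$ is a
convex combination of two vectors. The oracle can draw $\m_t$ from these two with
mean $\bar\m_t$ and return $\g_t=(\m_t-\beta\m_{t-1})/\alpha$. The noise is
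$(\m_t-\bar\m_t)/\alpha$, which has mean zero. Its variance is at most
$\alpha(\sigma\sqrt\alpha)^2/\alpha^2=\sigma^2$ provided that
\begin{equation}\label{eq:round}
\text{the two vectors are within distance $\sigma\sqrt\alpha$, and one has weight
at most $\alpha$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Put $b=\max\{u,\sigma\sqrt\alpha\}$ and $\e=(1,0)$.

\paragraph{Case 1: $\eta\ge u$.}
Take $f(\x)=|\x|^2/2$, $\x_1=(u/2)\e$, and exact gradients. The iterates stay in
$(u/2+\eta\Z)\e$, so $|\nabla f(\x_t)|\ge u/2$.

\paragraph{Case 2: $\eta Tu^2\le4b$ (stalling).}
Take $f(\x)=\arctan(u\inner{\e}{\x})$ and $\x_1=0$. Then
$\nabla f(\x_t)=v_t\e$ with $0<v_t\le u$. We arrange that each step moves with
probability at most $u/b$. If $b=u$, exact gradients will do.

Otherwise $b=\sigma\sqrt\alpha>u$, and we keep $\m_t\in\{0,b\e\}$. The first
sample is $b\e$ with probability $v_1/b$ and $0$ otherwise, so it is unbiased
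with variance at most $b^2\le\sigma^2$. Afterwards we round $\bar\m_t$ to
$\{0,b\e\}$. The momentum changes value with probability $\alpha v_t/b$ or
$\alpha(1-v_t/b)$, so \eqref{eq:round} holds. By unbiasedness and induction,
$\E\inner{\e}{\m_t}\le u$, whence $\Pr(\m_t\ne0)\le u/b$.

The expected length of the path is thus at most $\eta Tu/b\le4/u$. By Markov's
inequality, the length is at most $8/u$ with probability at least $1/2$. On that
event, $v_t\ge u/(1+8^2)$ for all $t\le T$.

\paragraph{Case 3: $\eta<u$ and $\eta Tu^2>4b$ (orbiting).}
Here $T>4/u^2$, so the hypothesis forces $T\le\sigma^2/u^4$. Hence
\begin{equation}\label{eq:case3}
u\le\sigma/2,\qquad
\eta\ge\frac{4\sigma\sqrt\alpha}{Tu^2}\ge\frac{4\sqrt\alpha\,u^2}{\sigma}.
\end{equation}
Take $f(\x)=|\x|^2/2$ and $|\x_1|=u$. Each point $\x$ of the circle $|\x|=u$ has
two neighbors $\x',\x''$ on the circle at distance $\eta$. By symmetry and
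$\inner{\x-\x'}{\x}=\eta^2/2$, they satisfy
$(\x-\x')+(\x-\x'')=(\eta/u)^2\x$. Put
\[
\lambda=\frac{2\alpha u^2}{(1+\beta)\eta^2},\qquad
\va'=\lambda(\x-\x'),\qquad\va''=\lambda(\x-\x''),
\quad\text{so that}\quad
\alpha\x=\frac{1+\beta}2(\va'+\va'').
\]
The momenta $\va'$ and $\va''$ send $\x$ to $\x'$ and $\x''$. By
\eqref{eq:case3}, their common length is $\lambda\eta\le\sigma\sqrt\alpha/2$.

At $\x_1$, return $\va'$ or $2\x_1-\va'$ with equal probability. This is
unbiased, and the noise has norm $|\va'-\x_1|\le\sigma$. After the second
outcome, use exact gradients. After the first, we keep the iterates on the circle
with $\m_{t-1}=\lambda(\x_{t-1}-\x_t)$. Indeed, at $\x=\x_t$ label the neighbors
so that $\x'=\x_{t-1}$. Then $\m_{t-1}=-\va'$, and
\[
\bar\m_t=-\beta\va'+\frac{1+\beta}2(\va'+\va'')
=\frac\alpha2\,\va'+\Big(1-\frac\alpha2\Big)\va''.
\]
Rounding to $\{\va',\va''\}$ satisfies \eqref{eq:round} and preserves the
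invariant. So with probability at least $1/2$, $|\nabla f(\x_t)|=u$ for every $t$.
\end{proof}

\subsection{Lower Bound for Muon}

\begin{proof}[Proof of Theorem~\ref{thm:muon-low}]
Let $d=\lfloor m/2\rfloor$ and $\sigma=\sigma_1+\dots+\sigma_d\ge S/3$. Choose a
probability vector $(\theta_1,\dots,\theta_d)$ with $\theta_i\sigma=\sigma_i$. For
$\g\in\R^2$, let $D(\g)$ be the matrix whose row $i\le d$ holds $\theta_i\g$ in
columns $2i-1$ and $2i$, with zeros elsewhere. The adjoint map is
$D^*(W)=\sum_i\theta_i(W_{i,2i-1},W_{i,2i})$. The rows of $D(\g)$ are orthogonal,
so $\msign$ normalizes each nonzero row. Therefore
\[
D(\g)D(\g)^\top=|\g|^2\diag(\theta_1^2,\dots,\theta_d^2,0,\dots,0),\qquad
\norm{D(\g)}_*=|\g|,
\]
and $D^*(\msign D(\g))=\g/|\g|$ for $\g\ne0$. By duality,
$|D^*(W)|\le\norm{W}_\op$.

Take the instance of Theorem~\ref{thm:plane} for this $\sigma$, and set
$F(W)=f(\x_1+D^*W)$ and $G_t=D(\g_t)$. Then $\nabla F=D(\nabla f)$, so $F$ has
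smoothness at most $1$ and gap at most $2$. The first identity above gives
Assumption~\ref{ass:noise}. By induction, $M_t=D(\m_t)$ and $\x_1+D^*W_t=\x_t$.
Hence $\norm{\nabla F(W_t)}_*=|\nabla f(\x_t)|$ for all $t$, and
Section~\ref{sec:normal} completes the proof.
\end{proof}

\section{Analysis for SGD and SGD with Momentum}\label{app:sgd}

The \emph{shadow iterate} $Z_t=W_t-(\eta\beta/\alpha)M_{t-1}$ satisfies
$Z_{t+1}=W_t-(\eta/\alpha)M_t$, and hence
\begin{equation}\label{eq:shadow}
Z_{t+1}=Z_t-\eta G_t,\qquad W_{t+1}=\beta W_t+\alpha Z_{t+1}\qquad(t\ge1).
\end{equation}

\subsection{Upper Bound for SGD and SGDM}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-up}]
Since $\norm{\cdot}_\op\le\norm{\cdot}_F\le\norm{\cdot}_*$, the gradient is
$1$-Lipschitz in the Frobenius norm. Put $a_t=\E\norm{\nabla F(W_t)}_F^2$, which is
finite by induction. Then $\E\norm{G_t}_F^2\le a_t+V$. Let $Y_1=W_1$ and $Y_t=Z_t$
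for $t\ge2$. Each $Y_t$ is $\mathcal F_{t-1}$-measurable, and
$Y_{t+1}=Y_t-\eta_tG_t$ with $\eta_t\in\{\eta,\eta/\alpha\}\subset[\eta,2\eta]$.
Smoothness and $2\inner AB\ge\norm B_F^2-\norm{A-B}_F^2$ give
\[
\E F(Y_{t+1})\le\E F(Y_t)-\frac\eta2a_t+\eta\,\E\norm{Y_t-W_t}_F^2+2\eta^2(a_t+V).
\]
Here $\norm{Y_t-W_t}_F\le\eta\norm{M_{t-1}}_F$ for $t\ge2$. Each $M_t$ is a convex
combination of samples, and each sample has total weight at most $1/\alpha\le2$
over all $t$. Hence
$\sum_{t\le T}\E\norm{M_t}_F^2\le2\sum_{t\le T}(a_t+V)$. Summing,
\[
\frac\eta2\sum_{t\le T}a_t\le1+4\eta^2\sum_{t\le T}(a_t+V),
\qquad\text{so}\qquad
\frac1T\sum_{t\le T}a_t\le\frac4{\eta T}+16\eta V\le\frac{64}T+20\sqrt{\frac VT}.
\]
Now apply $\norm{\cdot}_*\le\sqrt m\norm{\cdot}_F$ and Jensen's inequality.
\end{proof}

\subsection{Lower Bound for SGD and SGDM}

\paragraph{The objective.}
Set
\[
k=m-1,\quad r=\max\{1,\eta/\alpha\},\quad\gamma=\eta/r=\min\{\eta,\alpha\},\quad
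K=\Big\lceil\frac k{\gamma u^2}\Big\rceil,\quad\delta=10^{-4}.
\]
We use four coordinates, which involve disjoint entries of $W$:
\[
s=\frac1r(W_{11},\dots,W_{k1})\in\R^k,\qquad
w=\frac u{rk}\sum_{i=2}^mW_{ii},\qquad y=W_{m1},\qquad z=W_{12}.
\]
The objective is
\begin{equation}\label{eq:F}
F(W)=u\sin y+h(z)\big[1+\delta\,\varphi(w)\Psi(s)\big],\qquad
\Psi(s)=\prod_{i=1}^k\psi(s_i),
\end{equation}
with the following three scalar functions.
\begin{itemize}
\item The slope is $\varphi=3+\arctan$, so $1<\varphi<5$ and $0<\varphi'\le1$.
\item The parity $\psi(x)$ equals $(-1)^j$ on $[j-\frac14,j+\frac14]$ and
$(-1)^j\cos(2\pi(x-j-\frac14))$ on $[j+\frac14,j+\frac34]$, for $j\in\Z$. It is
$C^1$ and satisfies
\begin{equation}\label{eq:psi}
\psi^2+(\psi'/2\pi)^2=1 .
\end{equation}
\item The hill $h$ has $h(0)=2$. With $H=2+r/24$, its derivative interpolates
$(-1,0)$, $(0,-1)$, $(2,1)$, $(H,1)$, $(H+1,0)$ linearly and vanishes outside
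$[-1,H+1]$. Thus $|h'|,|h''|\le1$, $\;1\le h\le H+\frac12\le3r$, and $h\ge H$ on
$[H,\infty)$.
\end{itemize}
The three lemmas of this subsection are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Geometry]\label{lem:geom}
The gap and the smoothness of $F$ are bounded by an absolute constant.
\end{lemma}

\begin{lemma}[Climbing the hill]\label{lem:hill}
If the samples in the entries $y$ and $z$ are exact, then at every time $t$,
either $h(z_t)\ge r/72$ or $\norm{\nabla F(W_t)}_*\ge u/2$.
\end{lemma}

\paragraph{Exact steps.}
Let $\hat s_t$ and $\hat w_t$ be the coordinates of $Z_t$. By \eqref{eq:shadow},
exact samples in the corresponding entries change them by
\begin{align}
\hat s_{t+1,i}-\hat s_{t,i}
&=-\gamma\delta\,\frac{h(z_t)}r\,\varphi(w_t)\,\partial_i\Psi(s_t),
&&\text{of size at most }30\pi\delta\alpha\le\frac\alpha{100},\label{eq:ds}\\
\hat w_{t+1}-\hat w_t
&=-\frac{\gamma u^2}k\,\delta\,\frac{h(z_t)}r\,\varphi'(w_t)\,\Psi(s_t),
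&&\text{of size at most }\frac{6\delta}K\le\frac1{2K}.\label{eq:dw}
\end{align}
Say that entry $i$ \emph{rests at} $j\in\Z$ if both $s_{t,i}$ and $\hat s_{t,i}$
lie in $[j-\frac14,j+\frac14]$. Then $\partial_i\Psi(s_t)=0$. By \eqref{eq:ds} and
\eqref{eq:shadow}, the entry keeps resting at $j$ as long as its own sample is
exact. Our first sample will be exact, so all entries start at rest at $0$.

\paragraph{Pulses.}
Put $V'=\sigma_1^2+\dots+\sigma_k^2\ge V/2$ and $p=\min\{1,\gamma^2V'\}$. When all
entries rest, the oracle may \emph{attempt a pulse}. With probability $1-p$ it
returns the exact gradient. With probability $p$ the pulse \emph{fires}. The
oracle then picks $i\le k$ with probability $\sigma_i^2/V'$. If this entry rests
at $j$, it draws $j'\in\{j-1,j+1\}$ with mean $\hat s_{t,i}$. It returns the
gradient with its $(i,1)$ entry, which is zero, replaced by
$(\hat s_{t,i}-j')/\gamma$. By \eqref{eq:shadow}, $\hat s_{t+1,i}=j'$ exactly.

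\begin{lemma}[One pulse]\label{lem:pulse}
An attempt satisfies Assumption~\ref{ass:noise}. Suppose it fires at step $t$ in
entry $i$ and the next $K-1$ samples are exact. Then the other entries keep
resting, entry $i$ rests at time $t+K$, and $\Psi(s_{t+K})=-\Psi(s_t)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sgd-low}]
Since $k\ge m/2$ and $V'\ge V/2$, we have $T\le\max\{k/u^2,k^2V'/u^4\}$.

\paragraph{Step 1: The oracle.}
Divide time into epochs of $2K$ steps, with epoch $e\ge0$ starting at
$t_e=2Ke+1$. Let $\zeta_0=1$. For $e\ge1$, let $\zeta_e=1$ if $\hat w_{t_e}\ge0$ and
$\zeta_e=-1$ otherwise. If $e\ge1$ and $\zeta_e\ne\zeta_{e-1}$, the oracle attempts
a pulse at each of the first $K$ steps of epoch $e$, stopping as soon as one
fires. The epoch \emph{fails} if none fires. All other samples are exact.

By Lemma~\ref{lem:pulse}, all entries rest at the start of every epoch, so the
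oracle is well defined and admissible. At any time, at most one entry is not at
rest. Until an epoch fails, $\Psi(s_{t_{e+1}})=\zeta_e$.

\paragraph{Step 2: With probability at least $1/2$, no epoch begun by time $T$ fails.}
If $T\le k/u^2$, then $T\le K$ and only epoch $0$ has begun. Otherwise
$T\le k^2V'/u^4$. At most $T/(2K)$ epochs with $e\ge1$ begin by time $T$. Each
fails with probability at most $(1-p)^K\le1/(\gamma^2V'K)$, where the left side
is zero if $p=1$. The total is at most
\[
\frac T{2\gamma^2V'K^2}\le\frac{Tu^4}{2k^2V'}\le\frac12 .
\]
We work on the event that none of these epochs fails.

\paragraph{Step 3: The slow coordinate stays bounded.}
By \eqref{eq:dw}, $\hat w$ travels at most $1$ in an epoch. Also
$Z_1=(\beta/\alpha)(Z_2-Z_1)$ and $K\ge1/\alpha$, so $|\hat w_1|\le1$. Hence
$|\hat w_t|\le3$ for $t\le t_2$. Consider an epoch $e\ge2$ begun by time $T$.
\begin{itemize}
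\item If $\zeta_e\ne\zeta_{e-1}$, then $\hat w$ changed sign during the previous
epoch. So $|\hat w_{t_e}|\le1$, and $|\hat w_t|\le2$ for $t_e\le t\le t_{e+1}$.
\item If $\zeta_e=\zeta_{e-1}$, then $\Psi=\zeta_e$ throughout the epoch. By
\eqref{eq:dw}, $\hat w$ moves in the direction $-\zeta_e$, so
$|\hat w_t|\le\max\{|\hat w_{t_e}|,1\}$ for $t_e\le t\le t_{e+1}$.
\end{itemize}
Thus $|\hat w_t|\le3$ for all $t\le T$. By \eqref{eq:shadow} and $w_1=0$, also
$|w_t|\le3$, and so $\varphi'(w_t)\ge1/10$.

\paragraph{Step 4: The gradient stays large.}
Fix $t\le T$. By Lemma~\ref{lem:hill}, we may assume $h(z_t)\ge r/72$. Choose $i$
such that all other entries rest. Then $|\Psi(s_t)|=|\psi(s_{t,i})|$ and
$|\partial_i\Psi(s_t)|=|\psi'(s_{t,i})|$. Pair $\nabla F(W_t)$ with the matrices
$\sum_{j=2}^me_je_j^\top$ and $e_ie_1^\top$, both of operator norm $1$. Using
\eqref{eq:psi}, we get
\[
\norm{\nabla F(W_t)}_*\ge\delta\,\frac{h(z_t)}r
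\max\big\{u\varphi'(w_t)|\psi(s_{t,i})|,\ \varphi(w_t)|\psi'(s_{t,i})|\big\}
\ge\frac{\delta u}{720\sqrt2}.
\]
Hence $\Rt\ge cu$. Lemma~\ref{lem:geom} and Section~\ref{sec:normal} complete the
proof.
\end{proof}

\subsection{Proofs of Supporting Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
We have $F\ge-1$ and $F(0)\le3$. By \eqref{eq:psi},
\[
\prod_{i=1}^k\Big(\psi(s_i)^2+\big(\psi'(s_i)/2\pi\big)^2\Big)=1 .
\]
Expand the product. The terms with exactly one factor $\psi'$ give
$|\nabla\Psi|\le2\pi$. Those with exactly two give
$\sum_{i<j}(\partial_i\partial_j\Psi)^2\le(2\pi)^4$. The diagonal entries of
$\nabla^2\Psi$ have size at most $(2\pi)^2$. So the bracket in \eqref{eq:F} has
value, gradient, and Hessian in $(s,w)$ of norm $O(1)$, independently of $k$.

A direction of operator norm at most $1$ changes $y$ and $z$ at rate at most $1$.
It changes $w$, and $s$ in Euclidean norm, at rate at most $1/r$. For two such
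directions $A,A'$, the product rule and $h\le3r$ give
\[
|\nabla^2F[A,A']|=O\big(u+|h''|+|h'|/r+h/r^2\big)=O(1)
\]
outside a locally finite union of hyperplanes. Since $\nabla F$ is continuous,
integrating along generic segments gives Assumption~\ref{ass:smooth} with an
absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hill}]
Since $h\ge1$, we may assume $r>72$. Then $r=\eta/\alpha$ and $H+1\le r/12$. The
bracket in \eqref{eq:F} lies in $[\frac12,2]$ and exceeds $1$ at $W_1=0$. So the
first $z$-sample is at most $-1$, and every $z$-sample is at most $2$. The
$z$-momentum at step $t$ is therefore at most
\[
-\beta^{t-1}+2(1-\beta^{t-1})\le-1+3\alpha(t-1)\le-\tfrac12
\qquad\text{for }t-1\le\frac1{6\alpha}.
\]
Each of these steps increases $z$ by at least $\eta/2$, and together they carry it
beyond $r/12\ge H+1$. There the $z$-samples vanish, so $z$ never decreases again.
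Thus $z_t\ge\min\{\eta(t-1)/2,\,H+1\}$ for all $t$.

If $z_t\ge H$, then $h(z_t)\ge H\ge r/24$. If $2\le z_t<H$, then
$\partial F/\partial z\ge1/2$. If $z_t<2$, then $\eta(t-1)<4$. The $y$-samples have
size at most $u$, so $|y_t|\le4u\le1$ and
$\partial F/\partial y=u\cos y_t\ge u/2$. The nuclear norm is at least the size of
any entry, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pulse}]
Given that the pulse fires in entry $i$, the variable $\hat s_{t,i}-j'$ has mean
zero and variance at most $1$. The noise has at most one nonzero entry, so
$N_tN_t^\top$ is diagonal. Its $i$-th entry has conditional mean at most
$p\sigma_i^2/(V'\gamma^2)\le\sigma_i^2$. If $V'=0$, there is no noise.

The other entries receive exact samples, so they keep resting. Let
$\ell=\lceil3/\alpha\rceil\le4/\alpha\le K$. Since $\hat s_{t+1,i}=j'$,
\eqref{eq:ds} gives $|\hat s_{\tau,i}-j'|\le\ell\alpha/100\le1/25$ for
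$t<\tau\le t+\ell$. Since $|s_{t,i}-j'|\le5/4$, \eqref{eq:shadow} gives
\[
|s_{t+\ell,i}-j'|\le\tfrac54\beta^\ell+\tfrac1{25}
\le\tfrac54\exp(-3)+\tfrac1{25}<\tfrac14 .
\]
So entry $i$ rests at $j'=j\pm1$ at time $t+\ell$, and hence at time $t+K$. Its
factor in $\Psi$ has changed sign.
\end{proof}

\end{document}
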